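# Noise Thresholds for the $\ell_{2,1}$ Objective in Jointly Sparse Blind Deconvolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Guo, Yang, Chen and Shi recently showed that noiseless jointly sparse blind deconvolution can be solved by minimizing a preconditioned, smoothed $\ell_{2,1}$ norm over the sphere. We determine how much white Gaussian noise this objective tolerates, for worst-case invertible filters of length $N$ and real Gaussian inputs on a common aperiodic support of size $K\le N/4$. Let $d$ be the least number of support points that a nonzero shift moves off the support. With infinitely many channels and the small smoothing parameter of their analysis, a signal-to-noise ratio (SNR) of order $NK/d^2\ge N/K$ is necessary and sufficient for the global minimizers to be accurate. This holds for every such support, and a two-tap filter proves necessity. Heavier smoothing lowers the threshold to order $K/d$, and no continuous strictly Schur-concave function of the same row energies achieves a lower order. We also prove a finite-sample guarantee for all approximate second-order stationary points. When $K+1$ divides $N$, explicit spurious local minimizers show that its SNR requirement has the optimal order for the worst support.

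## 1. Introduction

Blind deconvolution asks for an unknown filter and its unknown inputs, given only their convolutions. In multipath radar and in microscopy, many channels view the same sparse scene, so the inputs share a support. These measurements are also noisy. We therefore study the model
$$
y_l=g\circledast x_l+\sigma\,\mathsf n_l\in\mathbb R^N,\qquad l=1,\dots,L,
$$
where $\circledast$ is circulant convolution, every $x_l$ is supported on one unknown set $\Omega$ of size $K$, and $\mathsf n_l$ is white noise.

For $\sigma=0$, Wang et al. [1] proposed the problem
$$
\min_{\|h\|_2=1}\ f_\varepsilon(q(h)),\qquad f_\varepsilon(q)=\sum_n\sqrt{q_n+\varepsilon}, \tag{1}
$$
with smoothing parameter $\varepsilon>0$. The row energies and the preconditioner are
$$
q_n(h)=\frac1L\sum_l\big((Rh)\circledast y_l\big)_n^2,\qquad R=\Big[\frac1L\sum_l\mathcal C(y_l)^\top\mathcal C(y_l)\Big]^{-1/2}, \tag{2}
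$$
where $\mathcal C(y)$ is the circulant matrix of $y$. They call $\Omega$ *non-uniform* if no nonzero cyclic shift preserves it. For such supports, large $L$ and $\varepsilon=O(K^{-7}N^{-2})$, they prove that every approximate second-order stationary point nearly inverts the filter. They leave the noisy case open.

This paper shows how far their guarantee extends to noise. Their objective can prefer to create false echoes, because doing so slightly lowers the noise in the $N-K$ empty rows. Additional channels do not remove this preference.

### 1.1 Contributions

We assume Gaussian inputs and noise, a non-uniform support and $K\le N/4$. Consider the limit $L=\infty$ and all filters of condition number at most $\kappa$, where $\kappa\ge2$. Let $S_{\rm glob}$ be the SNR needed for every global minimizer to be accurate, and $S_{\rm stat}$ the SNR needed for every second-order stationary point to be accurate. Section 2.1 gives the exact definitions. Put $d=\min_{s\ne0}|(\Omega+s)\setminus\Omega|$.

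1. We determine $S_{\rm glob}$ up to absolute constants for every support and every $\varepsilon$. For the smoothing of [1], a two-tap filter and any fixed SNR, the global minimizers become asymptotically uncorrelated with every target solution as $N/K\to\infty$.
2. We prove the lower bound $S_{\rm glob}\gtrsim K/d$ for every continuous strictly Schur-concave function of the row energies (2). Objective (1) attains this order when $\varepsilon\ge1/K$.
3. We prove a finite-sample landscape guarantee under noise, and we construct spurious stationary points that match its SNR requirement in the cases listed below.

| Threshold | Sufficiently small $\varepsilon$ | $\varepsilon\ge1/K$ |
|---|---|---|
| $S_{\rm glob}$, every support | $NK/d^2$ | $K/d$ |
| $S_{\rm stat}$, worst support, $N$ divisible by $K+1$ | $\kappa^2NK^3$ | $K^2$ |
| $S_{\rm stat}$, random support, $N$ even, $K\ge100\log N$ | $\kappa^2N/K$ | $1$ |

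The first two rows are exact up to absolute constants. The third holds up to a factor $O(\log^2N)$, with probability at least $1-6/N$.

These are limits of a class of objectives, and they are not information-theoretic. For $L=\infty$, an estimator that knows the noise is white can subtract it from the covariance matrix.

### 1.2 Relations to Prior Art

The sphere constraint and the preconditioner come from work on inputs with independent supports [2–4]. Aperiodicity of a common support appears as an identifiability condition in [5]. The closest work is [1], from which we take the objective and the use of test directions pointing toward basis vectors. We know of no earlier noise guarantee or noise lower bound for (1).

Noise has been analyzed for related criteria. Sun and Donoho [6] prove stability of a convex $\ell_1$ method for Bernoulli–Gaussian inputs, given a rough initial filter. Shen et al. [7] show that Gaussian noise does not move the population optimizers of $\ell_p$ maximization for orthogonal dictionaries. The counterpart here is a filter with flat spectrum, and our examples show that condition number $2$ is already very different.

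For the constant modulus criterion, [8, 9] bound the error of blind equalizers by comparison with Wiener equalizers. We follow that literature in working with the combined response of channel and equalizer. Wipf and Zhang [10] argue, for Bayesian image deblurring, that the concavity of a sparsity penalty should adapt to the noise level. Our thresholds quantify a similar principle. Schur-concavity is a standard axiom for sparsity penalties [11, 12].

### 1.3 Notations and Organization

Indices lie in $\mathbb Z_N$. We write $e_m$ for a basis vector, $T_s$ for the shift by $s$, $1_A$ for an indicator vector, $\mathbf 1$ for the all-ones vector and $\hat g$ for the unnormalized DFT. Squares of vectors are entrywise, and $\|\cdot\|$ is the Euclidean or spectral norm. The letters $c,C$ and the symbols $\lesssim,\asymp$ involve positive absolute constants only.

Section 2 sets up the problem. Section 3 treats global minimizers and Section 4 treats stationary points. Section 5 derives the thresholds, and Section 6 concludes. Three technical proofs appear in the Supplementary Material.

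## 2. Preliminaries

### 2.1 Assumptions and Thresholds

Throughout, $\Omega$ is non-uniform and $1\le K\le N/4$. The entries of $x_l$ on $\Omega$ and the entries of $\mathsf n_l$ are independent standard Gaussians, and $\sigma>0$. For $S,\kappa\ge1$, we write $(g,\sigma)\in\mathcal G(S,\kappa)$ if
$$
S\le\frac{K|\hat g_j|^2}{N\sigma^2}\le\kappa^2S\quad\text{for all }j.
$$
The middle quantity is the SNR at frequency $j$. Its average over $j$ is $\mathbb E\|g\circledast x_l\|^2/\mathbb E\|\sigma\mathsf n_l\|^2$. We always assume $(g,\sigma)\in\mathcal G(S,\kappa)$ and put $\lambda=1/S$.

The combined response of $h$ and its error are
$$
u=\sqrt K\,g\circledast(Rh),\qquad \operatorname{err}=\big(1-\|u\|_\infty^2/\|u\|^2\big)^{1/2}.
$$
Thus $\operatorname{err}=0$ exactly when $Rh$ inverts $g$ up to scale and shift. A point is *$\xi$-stationary* if its Riemannian gradient has norm at most $\xi$ and its Riemannian Hessian has no eigenvalue below $-\xi$. By $L=\infty$ we mean that both averages in (2) are replaced by expectations.

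Fix $\Omega,\varepsilon,\kappa$ and let $L=\infty$. We define $S_{\rm glob}$ as the infimum of all $S_0\ge1$ with the following property: for all $S\ge S_0$ and $(g,\sigma)\in\mathcal G(S,\kappa)$, every global minimizer has $\operatorname{err}\le1/2$. Replacing global minimizers by $0$-stationary points defines $S_{\rm stat}\ge S_{\rm glob}$.

The support enters through
$$
d_s=|(\Omega+s)\setminus\Omega|,\qquad d=\min_{s\ne0}d_s\ge1,\qquad B=\max_{j\ne0}|\hat1_\Omega(j)|^2,\qquad\gamma=d/B .
$$

**Lemma 1.** We have $K^{-2}\le\gamma\le\min\{1,2d/K\}$. If $\Omega$ is a uniformly random $K$-subset and $K\ge100\log N$, then $d\ge K/8$ and $\gamma\ge1/(64\log N)$ with probability at least $1-6/N$.

*Proof:* See Section A of the Supplementary Material. $\square$

### 2.2 Reparameterization

Let $L=\infty$, and define
$$
\Lambda=\frac{N\sigma^2}{K}\big[\mathcal C(g)^\top\mathcal C(g)\big]^{-1},\qquad M=I+\Lambda,\qquad a_m=\frac1K1_{\Omega+m}.
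$$
Then $\lambda\kappa^{-2}I\preceq\Lambda\preceq\lambda I$ and $I\preceq M\preceq2I$. Taking expectations in (2) gives
$$
q_n=u^\top A_nu,\qquad A_n=\operatorname{diag}\big((a_m(n))_m\big)+\Lambda/N,\qquad\sum_nA_n=M.
$$
Since $\sum_nq_n=\|h\|^2$, the map $h\mapsto u$ is an isometry from the sphere onto the ellipsoid $u^\top Mu=1$ with metric $M$. On this ellipsoid, put
$$
p=u^2,\qquad t=\|u\|^2\ge\frac1{1+\lambda}\ge\frac12,\qquad\nu=1-t=u^\top\Lambda u\ge\frac{\lambda}{2\kappa^2}.
$$
Then $q=\sum_mp_ma_m+\nu\mathbf 1/N$, and $\nu/N\le q_n\le1/K$.

Let $\omega(x)=(x+\varepsilon)^{-1/2}$. The identity
$$
\omega(x)-\omega(y)=(y-x)\frac{\omega(x)^2\omega(y)^2}{\omega(x)+\omega(y)} \tag{3}
$$
implies, for $0\le x\le y$,
$$
\tfrac12(y-x)\,\omega(x)\omega(y)^2\le\omega(x)-\omega(y)\le(y-x)\,\omega(x)\omega(y)^2. \tag{4}
$$
We use the weights
$$
w_n=\omega(q_n),\qquad w_-=\omega(1/K),\qquad w_\nu=\omega(\nu/N),\qquad w_+=\omega\big(\lambda/(\kappa^2N)\big).
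$$
They satisfy $w_-\le w_n\le w_\nu\le\sqrt2\,w_+$. The effective noise level is
$$
\Theta_\kappa=\frac{\lambda w_+}{w_-}=\frac1S\left(\frac{\varepsilon+1/K}{\varepsilon+1/(\kappa^2SN)}\right)^{1/2}\ge\lambda . \tag{5}
$$
We write $\Theta_1$ for the value of this expression at $\kappa=1$.

Finally, set
$$
\tau=\sum_nw_nq_n,\qquad\mu=\frac1N\sum_nw_n-\tau,\qquad D_m=\langle a_m,w\rangle,
$$
$$
W=\sum_n(w_n-\tau)A_n=\operatorname{diag}(D)-\tau I+\mu\Lambda .
$$
Here $\mu\ge0$ because $\omega$ decreases, and $u^\top Wu=0$. Differentiation shows that the Riemannian gradient has norm $\|M^{-1/2}Wu\|$. On tangent vectors, which satisfy $v^\top Mu=0$, the Hessian is
$$
\mathcal H(v)=v^\top Wv-\sum_nw_n^3(v^\top A_nu)^2. \tag{6}
$$

## 3. Global Minimizers

In this section $L=\infty$. We separate the shape of the response from its share of the output energy. For a unit vector $v$ and $t\in[0,1]$, let
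$$
Q(v,t)=\frac tK\,1_\Omega\circledast v^2+\frac{1-t}N\mathbf 1 .
$$
The feasible point in direction $v$ has row energies $Q(v,t(v))$, where $t(v)=1/(1+v^\top\Lambda v)$.

**Lemma 2.** Let $G(t)=f_\varepsilon(Q(e_0,t))$ and $P=1_\Omega\circledast v^2$. For $0<t\le1$,
$$
\frac{3t}{16}\le\frac{-K\,G'(t)}{w_-^2\,\omega((1-t)/N)}\le\frac12, \tag{7}
$$
$$
\frac{t^2w_-^3}{8K^2}\sum_nP_n(1-P_n)\le f_\varepsilon(Q(v,t))-G(t)\le\frac{w_-^3}{2K^2}\,\big|\{n:0<P_n<1\}\big|. \tag{8}
$$

*Proof:* Define $\alpha_0,\alpha_1>0$ by $\alpha_0^2=(1-t)/N+\varepsilon$ and $\alpha_1^2=\alpha_0^2+t/K$. Then $t/w_-^2\le\alpha_1^2\le1/w_-^2$. We have $-G'(t)=\frac12(1-K/N)(\alpha_0^{-1}-\alpha_1^{-1})$, so (7) follows from (4).

Since $0\le P_n\le1$ and $\sum_nP_n=K$, the difference in (8) equals $\sum_n\psi(P_n)$, where
$$
\psi(x)=\sqrt{(1-x)\alpha_0^2+x\alpha_1^2}-(1-x)\alpha_0-x\alpha_1
=\frac{x(1-x)(\alpha_1-\alpha_0)^2}{\sqrt{(1-x)\alpha_0^2+x\alpha_1^2}+(1-x)\alpha_0+x\alpha_1}.
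$$
The denominator lies between $2x\alpha_1$ and $2\alpha_1$. Also, $\alpha_1-\alpha_0$ lies between $t/(2K\alpha_1)$ and $t/(K\alpha_1)$. These bounds give (8). $\square$

The lemma compares the gain from suppressing noise, given by (7), with the cost of spreading the response, given by (8). A single echo is enough to make the gain dominate.

**Theorem 1.** Let $s\ne0$ have order $r$ in $\mathbb Z_N$, and let
$$
g=e_0+\tfrac13e_s,\qquad\sigma^2=\frac{4K}{9NS},
$$
so that $(g,\sigma)\in\mathcal G(S,2)$. Let $L=\infty$, and let $v=u/\|u\|$ come from a global minimizer of $f(q(h))$ on the sphere. Then
$$
\|v-T_sv\|^2\le CZ^{-1/2},\qquad\|v\|_\infty^2\le\frac1r+CZ^{-1/4} \tag{9}
$$
in each of the following cases:

1. $f=f_\varepsilon$ and $Z=K\Theta_1/d_s$;
2. $f$ is any continuous strictly Schur-concave function on the simplex and $Z=K/(Sd_s)$.

*Proof:* We may assume $Z\ge1$. Put $\eta(v)=\|v-T_sv\|^2$ and $\ell_j=2-2\cos(2\pi js/N)\in[0,4]$. The eigenvalues of $\Lambda$ are $\frac\lambda4(1-3\ell_j/16)^{-1}$. Hence every unit vector satisfies
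$$
\frac\lambda4\Big(1+\frac3{16}\eta(v)\Big)\le v^\top\Lambda v\le\frac\lambda4\Big(1+\frac34\eta(v)\Big). \tag{10}
$$
Let $J=\min\{r,\lceil\sqrt Z\rceil\}$ and $v_J=J^{-1/2}\sum_{i=0}^{J-1}e_{is}$. We have $\eta(v_J)=2/J$ if $J<r$ and $\eta(v_J)=0$ if $J=r$. Thus $\eta(v_J)\le2/\sqrt Z$ and $J-1\le\sqrt Z$. Write $t=t(v)$ and $t_J=t(v_J)$. We claim that
$$
t_J-t\le16\lambda/\sqrt Z. \tag{11}
$$

**Case 1.** At most $2(J-1)d_s$ entries of $1_\Omega\circledast v_J^2$ lie strictly between $0$ and $1$. Optimality and (8) give
$$
G(t)\le f_\varepsilon(Q(v,t))\le f_\varepsilon(Q(v_J,t_J))\le G(t_J)+(J-1)d_sw_-^3/K^2 .
$$
On $[1/(1+\lambda),1]$, inequality (7) gives $-G'\ge\Theta_1w_-^3/(16\lambda K)$. This proves (11).

**Case 2.** Average $Q(v_J,t_J)$ separately over $\Omega$ and over its complement. The result has the form $Q(e_0,t')$ with $t'\le t_J$, where we allow $t'<0$. Comparing the mass on $\Omega$ and using $d_{is}\le id_s$, we obtain
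$$
(t_J-t')\Big(1-\frac KN\Big)=\frac{t_J}{JK}\sum_{i<J}d_{is}\le\frac{(J-1)d_s}{2K}.
$$
Hence $t_J-t'\le\lambda/\sqrt Z$. Suppose that $t<t'$. Then $Q(e_0,t')$ strictly majorizes $Q(e_0,t)$, while $Q(v,t)$ is a convex combination of shifts of $Q(e_0,t)$. Therefore
$$
f(Q(v_J,t_J))\le f(Q(e_0,t'))<f(Q(e_0,t))\le f(Q(v,t)),
$$
which contradicts optimality. So $t\ge t'$, and (11) follows.

In both cases,
$$
v^\top\Lambda v-v_J^\top\Lambda v_J=\frac{t_J-t}{t\,t_J}\le\frac{64\lambda}{\sqrt Z}.
$$
Together with (10), this yields $\eta(v)\le C/\sqrt Z$. Every coset of the subgroup generated by $s$ contains an index with $v_n^2\le1/r$. Consequently
$$
\|v\|_\infty^2\le\frac1r+\sum_n|v_n^2-v_{n-s}^2|\le\frac1r+2\sqrt{\eta(v)}.\qquad\square
$$

For large $Z$, the minimizer repeats each source at lag $s$ with almost equal strength. In particular, take $s=1$ and $\varepsilon\le1/(SN)$. Then $Z\ge\Theta_1\ge\sqrt{N/(2KS)}$, so for every support
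$$
\|v\|_\infty^2\le C(KS/N)^{1/8}.
$$
At fixed SNR this tends to zero as $N/K\to\infty$. Applying no equalizer at all would give $\|v\|_\infty^2=9/10$.

The next result shows that no filter causes failure substantially earlier.

**Theorem 2.** For $L=\infty$ and every $\kappa$, every global minimizer of (1) satisfies $\operatorname{err}^2\le8K\Theta_1/d$.

*Proof:* Let $v$ be the direction of a minimizer and $P=1_\Omega\circledast v^2$. Then
$$
\sum_nP_n(1-P_n)=\sum_{m,m'}v_m^2v_{m'}^2d_{m-m'}\ge d\,(1-\|v\|_4^4)\ge d\operatorname{err}^2 .
$$
The concave function $f_\varepsilon$ is maximized on the simplex at $\mathbf 1/N$, so $f_\varepsilon(Q(v,1))\le f_\varepsilon(Q(v,t(v)))\le G(t(e_0))$. Lemma 2 now gives
$$
\frac{w_-^3d}{8K^2}\operatorname{err}^2\le G(t(e_0))-G(1)\le\frac{w_-^2}{2K}\int_0^\lambda\omega(x/N)\,dx\le\frac{w_-^2}{K}\lambda\,\omega(\lambda/N)=\frac{\Theta_1w_-^3}K.\qquad\square
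$$

## 4. Geometry of Stationary Points

### 4.1 Spurious Stationary Points

Theorem 2 does not involve the condition number. The following construction shows that a guarantee for all stationary points must involve it when $\varepsilon$ is small.

**Theorem 3.** Let $L=\infty$ and $\kappa\ge2$. Suppose that one of the following holds:

1. $N$ is even, $H=\{0,N/2\}$, and $\Theta_\kappa\ge200\,d_{N/2}/K$;
2. $H$ is a subgroup of order $K+1$, $\Omega=H\setminus\{0\}$, and $\Theta_\kappa\ge400/K^2$.

Put $r=|H|$, $g=e_0+(\kappa-1)1_H/r$ and $\sigma^2=K/(NS)$. Then $(g,\sigma)\in\mathcal G(S,\kappa)$, and the point $u\propto1_H$ is $0$-stationary with $\operatorname{err}^2=1-1/r$. It is a strict local minimizer if $n\mapsto|\Omega\cap(n+H)|$ has no period outside $H$, which is always so in case 2.

*Proof:* The support in case 2 is non-uniform, since a period must lie in $H$ and fix the missing point. Let $\Pi$ be the projection that averages over cosets of $H$. Then $\Lambda=\lambda(I-\Pi)+\lambda\kappa^{-2}\Pi$, and $u=\sqrt{t/r}\,1_H$ with $t=1/(1+\lambda\kappa^{-2})$.

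The vectors $q,w,D$ are $H$-invariant, so $u$ is an eigenvector of $W$. Since $u^\top Wu=0$, we get $Wu=0$ and
$$
W=\operatorname{diag}(D)-D_0I+\mu\lambda(1-\kappa^{-2})(I-\Pi).
$$
By strict concavity of $f_\varepsilon$,
$$
t(D_m-D_0)=\langle T_mq-q,w\rangle\ge2\big(f_\varepsilon(T_mq)-f_\varepsilon(q)\big)=0,
$$
with equality only if $T_mq=q$. Here $q_n=\nu/N+t\,|\Omega\cap(n+H)|/(rK)$.

Next we bound $\mu$. In both cases, each coset that meets $\Omega$ has at least half of its points in $\Omega$. Hence $U=\Omega+H$ has size at most $2K\le N/2$. Off $U$ we have $q_n=\nu/N$. On $U$ we have $q_n-\nu/N\ge1/(4K)$, so $w_n\le2w_-$ and, by (4), $w_\nu-w_n\ge w_\nu w_-^2/(8K)$. Moreover $w_\nu\ge w_+$, because $\nu\le\lambda\kappa^{-2}$. Keeping only the pairs with exactly one index in $U$ gives
$$
\mu=\frac1{2N}\sum_{n,n'}(q_n-q_{n'})(w_{n'}-w_n)\ge\frac{N-|U|}N\,t\,\frac{w_+w_-^2}{8K}\ge\frac{w_+w_-^2}{32K}.
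$$

Let $v$ be a tangent vector and $v_H$ its restriction to $H$. Then $v_H$ has zero sum, so $v^\top(I-\Pi)v\ge\|v_H\|^2$. Also
$$
v^\top A_nu=K^{-1}\sqrt{t/r}\,(1_\Omega\circledast v_H)_n,
$$
which vanishes off $U$. We have $\|1_\Omega\circledast v_H\|^2=B_H\|v_H\|^2$, with $B_H=d_{N/2}$ in case 1 and $B_H=1$ in case 2. Thus (6) gives
$$
\mathcal H(v)\ge\sum_{m\notin H}(D_m-D_0)v_m^2+\frac{w_-^3}K\Big(\frac{3\Theta_\kappa}{128}-\frac{8B_H}{rK}\Big)\|v_H\|^2 .
$$
The bracket is positive in both cases. The Hessian is therefore positive semidefinite, and it is positive definite under the stated condition on periods. $\square$

Both constructions persist for large finite $L$. Almost surely, the empirical objective converges uniformly on the sphere to its limit. Hence (9) holds for all sufficiently large $L$ after enlarging $C$, and each strict local minimizer in Theorem 3 is a limit of empirical local minimizers.

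### 4.2 Geometry Above the Threshold

We now prove the matching guarantee, first for $L=\infty$. Define
$$
b_m=a_m-\mathbf 1/N,\qquad z=q-\mathbf 1/N=\sum_mp_mb_m .
$$
Direct counting and Parseval's identity show, for $m\ne m'$ and $x\in\mathbb R^N$, that
$$
\|b_m\|^2\ge\frac1{2K},\qquad\|b_m-b_{m'}\|^2\ge\frac{2d}{K^2},\qquad\Big\|\sum_mx_mb_m\Big\|^2\le\frac B{K^2}\|x\|^2. \tag{12}
$$
The next lemma reduces stationarity, for every $\varepsilon$, to a Euclidean inequality for these vectors.

**Lemma 3.** Let $L=\infty$, and let $u$ be $\xi$-stationary with $\xi=\zeta w_-^3/K$. If $\Theta_\kappa,\zeta\le1/16$, then
$$
\sum_mp_m^2\|b_m-z\|^2\le\mathcal E,\qquad\text{where }\ \mathcal E=C_1\big(\Theta_\kappa\|z\|^2+\zeta/K\big),\quad C_1=2^{14}.
$$

*Proof:* We test the Hessian toward every basis vector and average the results with weights $p_m$. The details are in Section B of the Supplementary Material. $\square$

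**Proposition 1.** There is $c>0$ such that, in the setting of Lemma 3, the conditions $\Theta_\kappa\le c\gamma$ and $\zeta\le c\gamma/N$ imply $p_o\ge3/4$ for some index $o$.

*Proof:* Choose $o$ to minimize $\|b_o-z\|$. By (12), every other index satisfies $\|b_m-z\|^2\ge d/(2K^2)$. Lemma 3 and (12) then give
$$
\sum_{m\ne o}p_m^2\le\frac{2K^2\mathcal E}d,\qquad\|z-p_ob_o\|^2\le\frac{2\mathcal E}\gamma,\qquad p_o^2\|b_o-z\|^2\le\mathcal E. \tag{13}
$$
We have $\|z\|^2\le B\|p\|^2/K^2$, $K/d\le2/\gamma$ and $\|p\|^2\ge1/(4N)$. So the first bound in (13) is at most $18C_1c\|p\|^2$. For small $c$, this gives $p_o^2\ge\|p\|^2/2\ge1/(8N)$, and therefore
$$
\mathcal E\le16C_1c\gamma\big(\|z\|^2+\|p_ob_o\|^2\big).
$$
For small $c$, the second bound in (13) now implies $\|z\|\le2\|p_ob_o\|$. Thus $\mathcal E\le80C_1c\gamma p_o^2\|b_o\|^2$, and
$$
(1-p_o)\|b_o\|\le\|b_o-z\|+\|z-p_ob_o\|\le3\sqrt{80C_1c}\,\|b_o\|.
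$$
Taking $c$ small completes the proof. $\square$

Once one coordinate dominates, the gradient condition controls the error.

**Proposition 2.** Under the conditions of Proposition 1, with $c$ sufficiently small, $\operatorname{err}\le C(K/d)(\lambda+\zeta)$.

*Proof:* Let $\rho^2=\sum_{m\ne o}p_m\le1/4$ and $w'=\omega(\rho^2/K+\nu/N)$. Outside $\Omega+o$ we have $w_n\ge w'$. Inside it we have $w_n\le\omega(p_o/K+\nu/N)$. By (4),
$$
D_m-D_o\ge\frac{d\,w'w_-^2}{4K^2}\qquad(m\ne o).
$$
Put $\varphi=Wu-\mu\Lambda u$, so that $\varphi_m=(D_m-\tau)u_m$. Then
$$
(D_m-D_o)u_ou_m=u_o\varphi_m-u_m\varphi_o. \tag{14}
$$
By Lagrange's identity, the squares of the right-hand sides sum to at most $\|\varphi\|^2$. Also $\|\varphi\|\le\sqrt2\,\xi+\mu\lambda$, and $\mu\le w_\nu-w_-\le w_\nu w_-^2/K$. Hence
$$
\rho\le\frac{5K}d\cdot\frac{\sqrt2\,\zeta w_-+\lambda w_\nu}{w'}.
$$
Using $w'\ge w_-$ and $1/w'\le\rho/w_-+1/w_\nu$, we obtain $\rho\le8(K/d)(\zeta+\lambda+\Theta_\kappa\rho)$. Since $K\Theta_\kappa/d\le2c$, the last term can be absorbed into the left side. Finally, $\operatorname{err}=\rho/\sqrt t\le\sqrt2\,\rho$. $\square$

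To pass to finite $L$, let $\Sigma=\mathbb E\,y_ly_l^\top$ and $\widetilde\Sigma=L^{-1}\sum_ly_ly_l^\top$.

**Lemma 4.** Suppose $(1-\delta)\Sigma\preceq\widetilde\Sigma\preceq(1+\delta)\Sigma$ with $\delta\le c$. The response of a $\xi$-stationary point of the empirical problem, rescaled to satisfy $u^\top Mu=1$, is $(\xi+C\delta w_+)$-stationary for $L=\infty$.

*Proof:* See Section C of the Supplementary Material. $\square$

**Theorem 4.** Let $(g,\sigma)\in\mathcal G(S,\kappa)$, $\varepsilon>0$ and $\xi\ge0$, and put
$$
\zeta=K\Big(\frac1K+\varepsilon\Big)^{3/2}\Bigg(\xi+\sqrt{\frac{N+\log L}{\varepsilon L}}\Bigg).
$$
If $\Theta_\kappa\le c\gamma$ and $\zeta\le c\gamma/N$, then with probability at least $1-2L^{-8}$, every $\xi$-stationary point of (1) satisfies
$$
\operatorname{err}\le C\,\frac Kd\Big(\frac1S+\zeta\Big).
$$
For $L=\infty$ the statement holds deterministically, with the term involving $L$ omitted.

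*Proof:* By [13, Example 6.2], with probability at least $1-2e^{-Lx^2/2}$,
$$
\|\Sigma^{-1/2}\widetilde\Sigma\Sigma^{-1/2}-I\|\le2\big(\sqrt{N/L}+x\big)+\big(\sqrt{N/L}+x\big)^2 .
$$
Take $x=4\sqrt{\log L/L}$. Since $\sqrt{(N+\log L)/L}\le\zeta\le c$, Lemma 4 applies with $\delta=C\sqrt{(N+\log L)/L}$. As $w_+\le\varepsilon^{-1/2}$, the rescaled response is $(C\zeta w_-^3/K)$-stationary for $L=\infty$. Now apply Proposition 2. $\square$

For $\varepsilon\ge1/K$, the term $K/(dS)$ cannot be improved. This follows from the next result with $d_s=d$.

**Proposition 3.** Let $L=\infty$ and $\varepsilon\ge1/K$, and take $(g,\sigma)$ from Theorem 1. Every point with zero gradient has $\operatorname{err}\ge c\min\{1,K/(Sd_s)\}$.

*Proof:* We may assume that $\operatorname{err}$ is below a small constant. Let $o$ be the largest coordinate of $p$ and $\rho=\sqrt t\operatorname{err}$. The entries of $z$ on $\Omega+o$ sum to at least $p_o-t/4\ge1/4$, so $\|z\|^2\ge1/(16K)$. By (3),
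$$
\mu=\sum_nz_n\big(\omega(1/N)-w_n\big)\ge\tfrac12w_-^3\|z\|^2\ge\frac{w_-^3}{32K}.
$$
Also $|D_{o+s}-D_o|\le(d_s/K)(w_\nu-w_-)\le\sqrt2\,d_sw_-^3/K^2$.

The expansion $\Lambda=\frac\lambda2\sum_{k\in\mathbb Z}(-1/3)^{|k|}T_s^k$ gives $\Lambda_{o+s,o}\le\frac\lambda2(-\frac13+\frac14)=-\lambda/24$. Now use (14) with $m=o+s$ and $\varphi=-\mu\Lambda u$:
$$
\frac{\sqrt2\,d_sw_-^3}{K^2}\,\rho\ge\mu\lambda\Big(\frac{p_o}{24}-2\rho\Big)\ge\frac{c\lambda w_-^3}K .
$$
Since $\operatorname{err}\ge\rho$, the claim follows. $\square$

## 5. Thresholds and Algorithmic Consequences

For $0<\beta\le1$, define
$$
\Psi(\beta,\kappa)=\min\Bigg\{\frac{\kappa^2N}{\beta^2K},\ \frac1\beta\sqrt{1+\frac1{K\varepsilon}}\Bigg\}.
$$

**Corollary 1.** Let $\kappa\ge2$ and $\varepsilon>0$, under the assumptions of Section 2.1.

1. Every support satisfies $S_{\rm glob}\asymp\Psi(d/K,1)$. This has order $NK/d^2$ for $\varepsilon\le1/(KN^2)$ and order $K/d$ for $\varepsilon\ge1/K$.
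2. If $f_\varepsilon$ is replaced by any continuous strictly Schur-concave function, then $S_{\rm glob}\gtrsim K/d$.
3. Every support satisfies $S_{\rm stat}\lesssim\Psi(\gamma,\kappa)\le\Psi(K^{-2},\kappa)$. If $K+1$ divides $N$, some support has $S_{\rm stat}\asymp\Psi(K^{-2},\kappa)$.
4. If $N$ is even, every support satisfies $S_{\rm stat}\gtrsim\Psi(1,\kappa)$. For any $N$, a uniformly random support with $K\ge100\log N$ satisfies $S_{\rm stat}\lesssim\Psi(1,\kappa)\log^2N$ with probability at least $1-6/N$.

*Proof:* From (5),
$$
\frac{\beta^2}{\Theta_\kappa^2}=\Big(\frac S{S_1}\Big)^2+\frac S{S_2},\qquad S_1=\frac1\beta\sqrt{1+\frac1{K\varepsilon}},\qquad S_2=\frac{\kappa^2N(1+K\varepsilon)}{\beta^2K}.
$$
We have $\Psi\le\min\{S_1,S_2\}\le2\Psi$. This is clear if $K\varepsilon\le1$, and otherwise both minima equal $S_1$. Hence $\Theta_\kappa/\beta$ is below any prescribed constant when $S\ge C\Psi$, and above any prescribed constant when $S\le c\Psi$. The same holds with $\kappa$ replaced by $1$.

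The upper bounds now follow from Theorems 2 and 4, Lemma 1 and $\lambda\le\Theta_\kappa$. For the lower bounds in items 1 and 2, apply Theorem 1 with $d_s=d$. For large $Z$ it gives $\operatorname{err}^2\ge1/2-CZ^{-1/4}>1/4$. For items 3 and 4, apply Theorem 3, using $d_{N/2}\le K$ in item 4. If the value of $S$ required by one of these examples is below $1$, the claimed bound holds because the thresholds are at least $1$. $\square$

The algorithm RGD-NCS of [1] combines Riemannian gradient steps with negative curvature steps. With suitable step sizes, it reaches a $\xi$-stationary point in finitely many iterations for any $\xi>0$ [1, Proposition 8]. That proof uses only smoothness and compactness, so it applies to noisy data.

**Corollary 2.** Run RGD-NCS from any initial point, with such step sizes, with $\varepsilon=1/K$, and with both tolerances equal to some $\xi\in(0,c\gamma\sqrt K/N]$. Suppose that $S\ge C/\gamma$ and $L\ge C\gamma^{-2}N^2(N+\log L)$. Then for every $\kappa$, with probability at least $1-2L^{-8}$, the output satisfies
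$$
\operatorname{err}\le C\,\frac Kd\Bigg(\frac1S+\frac\xi{\sqrt K}+\sqrt{\frac{N+\log L}L}\Bigg).
$$

*Proof:* For $\varepsilon=1/K$ we have $\Theta_\kappa\le\sqrt2/S$, so Theorem 4 applies. $\square$

For the random supports of Lemma 1, an SNR of order $\log N$ at every frequency therefore suffices, without knowledge of $\sigma$. With the smoothing prescribed in [1], even the global minimizers need an SNR of order $N/K$ for the worst filter.

## 6. Conclusion

For real Gaussian inputs on non-uniform supports with $K\le N/4$, we found the order of the SNR at which the global minimizers of (1) fail for the worst filter. The small smoothing parameter of the noiseless theory costs a factor of order $N/d$. The choice $\varepsilon=1/K$ attains the best order possible for strictly Schur-concave objectives with this preconditioner.

Two gaps remain. We have matched the bounds on $S_{\rm stat}$ for worst-case and random supports, under the stated conditions on $N$ and $K$, but not for each individual support. We have also not optimized the number of channels in Theorem 4.

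# Supplementary Material

## A. Proof of Lemma 1

The average of $d_s$ over $s\ne0$ is $K(N-K)/(N-1)$. By Parseval's identity, so is the average of $|\hat1_\Omega(j)|^2$ over $j\ne0$. Hence $B\ge\max\{d,K/2\}$. Together with $d\ge1$ and $B\le K^2$, this proves the first claim.

For the second claim, include each index independently with probability $K/N$. The size equals its mode $K$ with probability at least $1/(N+1)$, and conditioning on this event gives a uniform $K$-subset.

For each $s\ne0$, there are at least $N/3$ disjoint pairs $(n,n+s)$. The number of them with $n\in\Omega$ and $n+s\notin\Omega$ is a lower bound on $d_s$, and it is binomial with mean at least $K/4$. By Chernoff's bound, it is below $K/8$ with probability at most $e^{-K/32}$. After conditioning,
$$
\mathbb P[d<K/8]\le N(N+1)e^{-K/32}\le2/N.
$$

Hoeffding's inequality for sampling without replacement [14] applies to the real and imaginary parts of $\hat1_\Omega(j)$ for $j\ne0$. Each exceeds $x$ in absolute value with probability at most $2e^{-x^2/(2K)}$. Taking $x^2=4K\log N$ gives $\mathbb P[B>8K\log N]\le4/N$. $\square$

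## B. Proof of Lemma 3

**Step 1: bounds on $\mu$.** Let $w_*=\omega(1/N)$ and $\theta=\omega(\|q\|^2)$. Jensen's inequality and $\|q\|^2\le1/K$ give $\tau\ge\theta\ge w_-$. Since $\sum_nz_n=0$, identity (3) yields
$$
\mu=\sum_nz_n(w_*-w_n)=\sum_nz_n^2\,\frac{w_*^2w_n^2}{w_*+w_n}. \tag{15}
$$
Thus $\mu\le w_\nu w_*^2\|z\|^2$, and also $\mu\le w_\nu$. Using $\min\{1,x\}\le2x/(1+x)$ and $\theta^{-2}=\|z\|^2+w_*^{-2}$, we obtain
$$
\mu\le2w_\nu\theta^2\|z\|^2. \tag{16}
$$
Next, $q_n+\varepsilon\ge\nu(1/N+\varepsilon)$ gives $\nu w_n^2\le w_*^2$, and hence $\nu w_n(w_*+w_n)\le2w_*^2$. By (15),
$$
\nu\sum_nw_n^3z_n^2\le2\mu. \tag{17}
$$

**Step 2: testing the Hessian.** For each $m$, the vector $v=e_m-(Mu)_mu$ is tangent and satisfies $v^\top Mv\le2$. Since $\|Mu\|\le\sqrt2$ and $\|Wu\|\le\sqrt2\,\xi$,
$$
v^\top Wv=W_{mm}-2(Mu)_m(Wu)_m\le W_{mm}+4\xi .
$$
Moreover $v^\top A_nu=u_m(a_m(n)-q_n)-(\Lambda u)_mz_n$. The inequality $\mathcal H(v)\ge-2\xi$ therefore gives
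$$
\sum_nw_n^3\big[u_m(a_m(n)-q_n)-(\Lambda u)_mz_n\big]^2\le W_{mm}+6\xi. \tag{18}
$$
The left side is nonnegative, $\mu\lambda\le\sqrt2\,\Theta_\kappa w_-$, and $\xi\le\zeta w_-$. It follows that, for every $m$,
$$
D_m\ge\tau-\mu\lambda-6\xi\ge\theta/2. \tag{19}
$$

Now multiply (18) by $p_m$ and sum over $m$. From $u^\top Wu=0$ we have
$$
\sum_mp_mW_{mm}=\mu\Big(\sum_mp_m\Lambda_{mm}-\nu\Big)\le\mu\lambda .
$$
Also $\sum_mp_m(\Lambda u)_m^2\le\|\Lambda u\|^2\le\lambda\nu$. The inequality $(x-y)^2\ge x^2/2-y^2$ and (17) then yield
$$
\sum_mp_m^2\sum_nw_n^3\big(a_m(n)-q_n\big)^2\le6\lambda\mu+12\xi. \tag{20}
$$

**Step 3: removing the weights.** We claim that, for every $m$,
$$
\sum_nw_n^3\big(a_m(n)-q_n\big)^2\ge2^{-9}\theta^3\|a_m-q\|^2. \tag{21}
$$
If $\theta\le8w_-$, this follows from $w_n\ge w_-$. Otherwise, let
$$
V=\{n\in\Omega+m:\ w_n\ge\theta/4\}.
$$
By (19), $\sum_{n\in V}w_n\ge K\theta/4$. On $V$ we have $w_n\ge2w_-$, which forces $q_n\le1/(4K)$. The terms in $V$ therefore contribute at least
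$$
\frac9{16K^2}\cdot\frac{\theta^2}{16}\cdot\frac{K\theta}4=\frac{9\theta^3}{1024K}.
$$
Since $\|a_m-q\|^2\le\|a_m\|^2+\|q\|^2\le2/K$, this proves (21).

Finally, $a_m-q=b_m-z$. Combining (16), (20) and (21), and using $w_\nu\le\sqrt2\,w_+$ and $\theta\ge w_-$, we conclude that
$$
\sum_mp_m^2\|b_m-z\|^2\le2^9\Big(\frac{12\sqrt2\,\lambda w_+}{\theta}\|z\|^2+\frac{12\xi}{\theta^3}\Big)\le2^{14}\Big(\Theta_\kappa\|z\|^2+\frac\zeta K\Big).\qquad\square
$$

## C. Proof of Lemma 4

As functions of the response, the empirical row energies are quadratic forms $u^\top\widetilde A_nu$. The matrices $\widetilde A_n$ and $A_n$ arise from $\widetilde\Sigma$ and $\Sigma$ by the same congruence. Hence, for all $x,y$,
$$
|x^\top(\widetilde A_n-A_n)y|\le\delta\,(x^\top A_nx)^{1/2}(y^\top A_ny)^{1/2}.
$$
The same inequality relates $\widetilde M=\sum_n\widetilde A_n$ to $M$. The empirical sphere is isometric to the unit ellipsoid of $\widetilde M$.

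Let $u$ be the rescaled response, and let $v$ be such that $(u,v)$ is $M$-orthonormal. The first and second derivatives of the limiting objective along the geodesic from $u$ in direction $v$ are
$$
\sum_nw_n\,v^\top A_nu\qquad\text{and}\qquad\sum_n\Big[w_n\,v^\top A_nv-w_nq_n-w_n^3(v^\top A_nu)^2\Big]. \tag{22}
$$
Gram–Schmidt orthonormalization with respect to $\widetilde M$ gives
$$
\tilde u=(1+O(\delta))u,\qquad\tilde v=(1+O(\delta))v+O(\delta)u .
$$
Here $\tilde u$ is the empirical stationary point. The empirical derivatives in direction $\tilde v$ are given by (22) with tildes.

Put $k_n=q_n+v^\top A_nv$, so that $\sum_nk_n=2$ and $|v^\top A_nu|\le\sqrt{q_nk_n}$. Then
$$
\tilde q_n=(1+O(\delta))q_n,\qquad\tilde w_n=(1+O(\delta))w_n,
$$
$$
\tilde v^\top\widetilde A_n\tilde v=v^\top A_nv+O(\delta k_n),\qquad\tilde v^\top\widetilde A_n\tilde u=v^\top A_nu+O\big(\delta\sqrt{q_nk_n}\big).
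$$
Because $w_n^2q_n\le1$, the $n$-th summand of either expression in (22) changes by $O(\delta w_nk_n)$. Each derivative therefore changes by $O(\delta w_+)$, uniformly in $v$. This proves the lemma. $\square$
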